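# Counting Markov Equivalent DAGs with Near-Linearly Many Arithmetic Operations for Bounded Vertex Leafage

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Markov equivalence class of DAGs is determined by the numbers of moral acyclic orientations of certain connected chordal graphs. Ganian, Hamm and Talvitie counted these orientations in polynomial time when the graph comes with a clique-tree that has polynomially many subtrees. Wienöbst, Bannach and Liśkiewicz later handled all $n$-vertex chordal graphs with $O(n^4)$ operations.

We give an exact Las Vegas algorithm for connected chordal graphs. On a graph with $m$ edges, maximum degree $\Delta$ and vertex leafage $\lambda$, it uses in expectation $\tilde O(\lambda n)$ arithmetic operations and $\tilde O(\lambda m)$ word operations, or $\tilde O(\lambda n\Delta)$ bit operations in total. On the instances of Ganian, Hamm and Talvitie, which include interval graphs, these bounds hold deterministically and without the factor $\lambda$. We also show that a proposed count can be checked in randomised time $\tilde O(\lambda m)$. For this checking problem, the dependence on $\lambda$ is essentially optimal under the Orthogonal Vectors conjecture.

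## 1 Introduction

Observational data generally determine a causal DAG only up to Markov equivalence. The number of DAGs in the equivalence class measures the remaining uncertainty, and it is used to plan interventions and to weight estimates of causal effects (Ghassami et al. 2019; Wienöbst, Bannach, and Liśkiewicz 2023).

A class is represented by its essential graph, whose undirected components are chordal (Andersson, Madigan, and Perlman 1997). Its members arise by choosing, independently for each component, a *moral acyclic orientation* (MAO) (Gillispie and Perlman 2002). The computational problem is therefore #MAO: count the MAOs of a connected chordal graph.

**Related Work.** He, Jia and Yu (2015) solved #MAO by branching on the source vertex. He and Yu (2016) described the effect of adding dominating vertices by a polynomial. Talvitie and Koivisto (2019) gave an algorithm using $O(2^kk!k^2n)$ operations for clique size $k$.

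Our starting point is the main theorem of Ganian, Hamm and Talvitie (2020). It states that their algorithm AnonMAO takes polynomial time on graphs given with a clique-tree that has polynomially many subtrees, and hence on interval graphs.

The Clique-Picking algorithm of Wienöbst, Bannach and Liśkiewicz (2021; 2023) removed this restriction and uses $O(n^4)$ operations. Liu, He and Guo (2025) accelerated its generation of subproblems. The Clique-Picking recursion has a term for each maximal clique of each subproblem, and there can be $\Omega(n^2)$ such terms even on interval graphs. An example is a clique $v_1,\dots,v_h$ together with, for each $i<h$, a vertex adjacent to exactly $v_1,\dots,v_i$.

**Contribution.** We present an algorithm, BatchMAO, that evaluates such terms in bulk. Its cost is controlled by the *vertex leafage* $\lambda$. This is the least positive integer such that, in some clique-tree, the nodes containing any one vertex form a subtree with at most $\lambda$ leaves.

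Our main result (Theorem 16) is that #MAO can be solved exactly with an expected $\tilde O(\lambda n)$ arithmetic operations and $\tilde O(\lambda m)$ word operations, or $\tilde O(\lambda n\Delta)$ bit operations. The input is just the graph, although computing $\lambda$ is NP-hard (Chaplick and Stacho 2014).

Under the hypothesis of Ganian, Hamm and Talvitie, we obtain deterministic bounds of $\tilde O(n)$ arithmetic, $\tilde O(m)$ word and $\tilde O(n\Delta)$ bit operations (Corollary 17). To our knowledge, no subquadratic bound on the number of arithmetic operations was known even for interval graphs. When $m=\Omega(n\Delta)$, the bit complexity on these instances is near-linear in the input size.

Checking a proposed count takes randomised time $\tilde O(\lambda m)$. Under the Orthogonal Vectors conjecture, the factor $\lambda$ cannot be polynomially improved (Theorem 20). Under the same conjecture, checking is truly subquadratic in $m$ on a hereditary class of chordal graphs exactly when the class omits some split graph (Corollary 21).

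Several ingredients come from earlier work.

- Counting orientations that begin with a clique, and the notion of a flower, are due to Wienöbst, Bannach and Liśkiewicz. Lemma 4 is an inclusion–exclusion counterpart of their recursion.
- Our polynomials are related to those of He and Yu, but belong to pieces of a list rather than to subproblems.
- Orders in which every set has few runs go back to Chazelle and Welzl (1989). Ducoffe, Habib and Viennot (2019) used such orders for the diameter of split graphs, and Dragan and Ducoffe (2019) treated the diameter of chordal graphs of bounded VC-dimension.

The new step is to share one polynomial among many subproblems and to serve all of them by a single multipoint evaluation.

## 2 Preliminaries

**Graphs and Orientations.** A *clique* is a possibly empty set of pairwise adjacent vertices. The set $N[v]$ consists of $v$ and its neighbours. A *MAO* is an acyclic orientation in which the parents of each vertex form a clique. A *split graph* is a graph whose vertices can be partitioned into a clique and an independent set. A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

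**Problem Statement.** The input $G$ is an undirected connected chordal graph (UCCG) with $n\ge2$ vertices, $m$ edges and maximum degree $\Delta$.

> #MAO: Given a UCCG $G$, compute the number $\#\mathrm{MAO}(G)$ of its MAOs.

**Clique-Trees.** A *representation* $(\mathcal T,\chi)$ of a graph assigns a clique $\chi(t)$ to each node $t$ of a tree $\mathcal T$, subject to two conditions. Every clique lies in some $\chi(t)$, and the nodes containing any given vertex form a subtree.

It is a *clique-tree* if $\chi$ is a bijection onto the maximal cliques. A clique-tree of $G$ can be found in linear time. It has $p\le n$ nodes and satisfies $\sum_t|\chi(t)|=O(m)$ (Blair and Peyton 1993).

For an edge $e=tu$ of $\mathcal T$, put $\chi(e)=\chi(t)\cap\chi(u)$. These sets are the *separators*. In a clique-tree of a connected graph they are nonempty and properly contained in both $\chi(t)$ and $\chi(u)$.

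A subtree $A$ of $\mathcal T$ represents the subgraph induced by $V_A=\bigcup_{t\in A}\chi(t)$. If $A$ and $B$ are the components of $\mathcal T-e$, then $V_A\cap V_B=\chi(e)$, and no edge joins $V_A\setminus\chi(e)$ to $V_B\setminus\chi(e)$.

We call the nodes and edges of $\mathcal T$ its *sites*. They are the vertices of the tree $\hat{\mathcal T}$ obtained by subdividing each edge once. A site $x$ has *size* $k_x=|\chi(x)|$. Its *sign* $\sigma_x$ is $+1$ for a node and $-1$ for an edge. For a clique $X$, the set $U_X=\{x: X\subseteq\chi(x)\}$ is connected in $\hat{\mathcal T}$.

**Cost Model.** *Arithmetic operations* are additions, subtractions, multiplications and divisions of rationals. *Word operations* are RAM operations on $O(\log n)$ bits. Bounds on *bit operations* include the full cost of both. The notation $\tilde O$ hides factors polylogarithmic in $n$.

We use the following standard facts (von zur Gathen and Gerhard 2013).

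- Over any commutative ring, polynomials of degree at most $d$ can be multiplied with $\tilde O(d+1)$ ring operations, and evaluated at $q$ points with $\tilde O(d+q+1)$ ring operations. No divisions are needed.
- Products, quotients and greatest common divisors of $b$-bit integers take $\tilde O(b)$ bit operations.

## 3 The Algorithm: BatchMAO

We first derive two identities that together determine $\#\mathrm{MAO}(G)$. We then state the algorithm and prove it correct. Its running time is analysed in the next section.

**Definition 1.** *A vertex set is* closed *in an orientation if it contains all parents of its members. For a clique $X$ of a chordal graph $H$, let $f_H(X)$ be the number of MAOs of $H$ in which $X$ is closed, divided by $|X|!$.*

*Given a clique-tree of $G$, a* flower *of a clique $S$ is a connected component of the subgraph of $\hat{\mathcal T}$ induced by the sites $x$ with $S\subsetneq\chi(x)$.*

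We write $f=f_G$ and $f_H(x)=f_H(\chi(x))$. Note that $f(\emptyset)=\#\mathrm{MAO}(G)$.

**Lemma 2.** *Let $H$ be chordal and $U\subseteq V(H)$. Every MAO of $H[U]$ has the same number $\mathrm{ext}(U)$ of extensions to a MAO of $H$ in which $U$ is closed. Moreover, for every clique $X$:*

*(a) $f_H(X)=\mathrm{ext}(X)$ is a positive integer;*

*(b) if $X\subseteq U$, and $U$ is closed in every MAO in which $X$ is closed, then $f_H(X)=\mathrm{ext}(U)f_{H[U]}(X)$.*

*Proof.* Take a MAO in which $U$ is closed, and replace its restriction to $U$ by another MAO of $H[U]$. No arc enters $U$, so no directed cycle appears and all parent sets remain cliques. This proves the first statement, from which (b) and the equality in (a) follow.

For positivity, root a clique-tree at a node containing $X$. List $X$ first, and then the other vertices in order of first appearance in a top-down traversal. The earlier neighbours of each vertex lie in the topmost node containing it. The list therefore defines a MAO in which $X$ is closed. □

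**Lemma 3.** *For every representation of a graph $H$ and every MAO $D$ of $H$, the signs of the sites $x$ with $\chi(x)$ closed in $D$ sum to $1$.*

*Proof.* We use induction on $|V(H)|+|V(\mathcal T)|$. If $H$ has no vertices, the sum is $|V(\mathcal T)|-|E(\mathcal T)|=1$.

Suppose $\chi(t)\subseteq\chi(u)$ for some edge $tu$. The terms of $t$ and $tu$ cancel. Contract $t$ into $u$. Every other edge $tw$ keeps its separator, because $\chi(u)\cap\chi(w)\subseteq\chi(t)\subseteq\chi(u)$. So the sum is unchanged, and induction applies.

Otherwise let $v$ be a sink of $D$. Then $N[v]$ is a clique, so $N[v]=\chi(t)$ for some node $t$. A neighbour $u$ of $t$ containing $v$ would satisfy $\chi(u)\subseteq\chi(t)$. Hence $t$ is the only site containing $v$.

Delete $v$ from $H$, $D$ and $\chi(t)$. Since $v$ has no children and all its parents lie in $\chi(t)$, the same sites are closed before and after the deletion. Induction applies again. □

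**Lemma 4.** *For every flower $R$ of a clique $S$ of $G$,*
$$f(S)=\sum_{x\in R}\sigma_x\,(k_x-|S|)!\,f(x).\tag{1}$$

*Proof.* The flower contains both ends of each of its edges, so we may regard it as a subtree of $\mathcal T$. Let $D$ be a MAO in which $S$ is closed. We claim that $V_R$ is closed in $D$.

Suppose that $w\to y$ with $y\in V_R$ and $w\notin V_R$. Then $y\notin S$. Let $e$ be the first edge on the path from $R$ to a node containing both $w$ and $y$, and let $t$ be its end in $R$.

We have $y\in\chi(e)$, so $\chi(e)\neq S$. As $e\notin R$, it follows that some $v\in S$ lies outside $\chi(e)$. Both $v$ and $y$ belong to $\chi(t)$, and $v\to y$ because $S$ is closed. But $\chi(e)$ separates $v$ from $w$, so $y$ has two non-adjacent parents. This proves the claim.

By Lemma 3 applied to $G[V_R]$, the signs of the sites $x\in R$ with $\chi(x)$ closed in $D$ sum to $1$. Add this identity over all $|S|!f(S)$ choices of $D$.

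When $\chi(x)$ is closed, $S$ is closed exactly if it comes first in the linear order that $D$ induces on $\chi(x)$. By Lemma 2, the site $x$ is therefore counted $|S|!(k_x-|S|)!f(x)$ times. Dividing by $|S|!$ gives (1). □

Equation (1) will give the values $f(x)$ up to a common factor. The next lemma determines this factor.

**Lemma 5.** *For every representation of a graph $H$, we have $\prod_x f_H(x)^{\sigma_x}=1$, where $x$ ranges over all sites.*

*Proof.* We use induction on the number of nodes. If there is one node, then $H$ is complete and $f_H(V(H))=1$. Otherwise choose an edge $e$ of minimum size. Put $S=\chi(e)$, and let $A$ and $B$ be the components of $\mathcal T-e$.

Let $x$ be $e$ or a site of $A$, and let $\chi(x)$ be closed in a MAO. We claim that $V_A$ is closed too. Suppose that $w\to y$ with $y\in V_A$ and $w\notin V_A$. Then $y\in S\setminus\chi(x)$.

Follow $\hat{\mathcal T}$ from $x$ towards $e$ up to the first site containing $y$, which is a node. Each edge site on this stretch misses $y$ and has size at least $|S|$, so it contains a vertex outside $S$. These vertices form a walk in $V_A\setminus S$ from $\chi(x)$ to a neighbour of $y$.

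Let $u_0,\dots,u_j=y$ be a shortest path from $\chi(x)$ to $y$ in $H[(V_A\setminus S)\cup\{y\}]$. As $\chi(x)$ is closed, $u_0\to u_1$. The path is induced, so morality directs all its edges forwards. Then $u_{j-1}$ and $w$ are non-adjacent parents of $y$. This proves the claim.

By Lemma 2(b), $f_H(x)=\mathrm{ext}(V_A)f_{H[V_A]}(x)$ for all these $x$. The same holds for $B$.

Put $\alpha=f_{H[V_A]}(S)$ and $\beta=f_{H[V_B]}(S)$. A MAO of $H$ with $S$ closed is the same as a pair of MAOs of $H[V_A]$ and $H[V_B]$ that have $S$ closed and agree on $S$. Hence $f_H(e)=\alpha\beta$. Taking $x=e$ above gives $\mathrm{ext}(V_A)=\beta$ and $\mathrm{ext}(V_B)=\alpha$.

Since $A$ has one more node than it has edges, induction shows that its sites contribute $\beta$ to the product. Likewise the sites of $B$ contribute $\alpha$, and $e$ contributes $1/(\alpha\beta)$. □

**Ratios.** From now on, fix a clique-tree of $G$ with a root $r$, and let $e_t$ be the edge joining a node $t\ne r$ to its parent. For an edge $e$ with an end $t$, define $\rho(t,e)=f(e)/f(t)$.

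The empty clique has a single flower, consisting of all sites. Lemma 5 says that $f(r)=\prod_{t\ne r}\rho(t,e_t)$. With Lemma 4 we obtain
$$\#\mathrm{MAO}(G)=\Big(\prod_{t\neq r}\rho(t,e_t)\Big)\sum_x\sigma_x\,k_x!\,\frac{f(x)}{f(r)}.\tag{2}$$

Any quotient $f(x)/f(y)$ is a product of values $\rho^{\pm1}$ along the path between $x$ and $y$ in $\hat{\mathcal T}$. We write $\mathrm{Ratio}(x,y)$ for a routine that returns this product. It remains to compute the values $\rho$.

**Segments.** Arrange the sites in a list, whose order is chosen in Section 4. The whole list is a *segment*. Every segment with at least two sites is split as evenly as possible into two consecutive *halves*, which are segments again. There are $O(n)$ segments on $O(\log n)$ levels, and each interval of the list is a disjoint union of $O(\log n)$ segments.

For a segment $I$, let $x_I$ be its first site, and put $a_I=\min_{x\in I}k_x$ and $d_I=\max_{x\in I}k_x-a_I$. Define
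$$P_I(z)=\sum_{x\in I}\sigma_x\frac{f(x)}{f(x_I)}\prod_{j=a_I+1}^{k_x}(j-z).$$
This polynomial has degree at most $d_I$. For every integer $s\le a_I$,
$$(a_I-s)!\,P_I(s)=\sum_{x\in I}\sigma_x(k_x-s)!\frac{f(x)}{f(x_I)}.\tag{3}$$
If $I=\{x\}$, then $P_I=\sigma_x$. Otherwise
$$P_I(z)=\sum_{J\text{ half of }I}\frac{f(x_J)}{f(x_I)}\,P_J(z)\prod_{j=a_I+1}^{a_J}(j-z).\tag{4}$$

A *cover* of a flower is a partition of it into segments. Given a cover of every flower of every separator, let $Q_I$ be the set of sizes $|S|$ such that $I$ occurs in the cover of a flower of $S$. The sets $Q_I$ do not depend on $f$. All evaluation points of $P_I$ are therefore known before its coefficients are.

**Algorithm 1: BatchMAO**

```
Input:  A UCCG G, a rooted clique-tree, a list of its sites,
        and a cover of each flower of each separator
Output: #MAO(G)
1  Compute 0!, ..., (Δ+1)! and the sets Q_I
2  for each distinct separator S, by non-increasing size s = |S|, do
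3     for each flower R of S do
4        Fix y in R; call GetPoly(I) for each I in the cover of R
5        Z = sum over these I of Ratio(x_I, y) · (a_I − s)! · Val[I, s]
6        for each edge e with χ(e) = S and an end t in R do
7           ρ(t, e) = Z · Ratio(y, t)
8  return the right-hand side of (2)
```

**Subroutine: GetPoly**

```
Input: A segment I
1  if P_I is already stored then return
2  if I = {x} then P_I = σ_x
3  else call GetPoly on both halves; compute P_I by (4), using Ratio
4  Evaluate P_I at all points of Q_I simultaneously
5  Store P_I, and Val[I, s] = P_I(s) for all s in Q_I
```

**Theorem 6.** BatchMAO *returns $\#\mathrm{MAO}(G)$.*

*Proof.* Consider the iteration for a flower $R$ of $S$. Assume inductively that $\rho$ is correct at both ends of all edges of size greater than $|S|$.

Every call of Ratio in this iteration, including those inside GetPoly, concerns two sites of $R$. The path between them stays in $R$, whose edges all have size greater than $|S|$. So these calls are answered correctly, and (4) gives the correct polynomials.

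By (1) and (3), Line 5 computes $Z=f(S)/f(y)$. Line 7 then stores $f(S)/f(t)$, as required. Both ends of every edge with separator $S$ lie in flowers of $S$, which completes the induction. The output is correct by (2). □

## 4 Near-Linear Instances of #MAO

We first bound the cost of BatchMAO in terms of an order of the maximal cliques. We then show how to find a nearly optimal order, and finally relate the optimum to the vertex leafage.

**Orders and Runs.** A *run* of a subset of a linearly ordered set is a maximal interval contained in the subset.

**Definition 7.** *Let $\pi$ be a linear order of the maximal cliques of $G$, that is, of the nodes of $\mathcal T$. For a nonempty clique $X$, let $c_\pi(X)$ be the number of runs of the set of nodes containing $X$. Let $p_v$ be the number of nodes containing the vertex $v$. Put*
$$C(\pi)=\sum_{v\in V(G)}c_\pi(\{v\})+\sum_{e\in E(\mathcal T)}c_\pi(\chi(e)),\qquad W(\pi)=\sum_{v\in V(G)}p_v\,c_\pi(\{v\}).$$
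*Let $C^*$ and $W^*$ be the respective minima over all $\pi$. The* run lists *of $\pi$ record the endpoints of all runs counted in $C(\pi)$.*

**Observation 8.** *We have $n\le C(\pi)\le W(\pi)\le\Delta\, C(\pi)$. Given $\pi$, its run lists can be computed with $\tilde O(m+W(\pi))$ word operations.*

*Proof.* Each vertex contributes at least one run. Each run for $X$ starts where a run for some $v\in X$ starts, so $c_\pi(X)\le\sum_{v\in X}c_\pi(\{v\})$. A vertex $v$ lies in $\chi(e)$ for exactly $p_v-1$ edges $e$, which gives $C(\pi)\le W(\pi)$. Also $p_v\le\Delta$, because $p_v$ is the number of maximal cliques of the chordal graph induced by the neighbours of $v$.

The runs for single vertices can be read from the clique-tree. Those for $\chi(e)$ are obtained by intersecting the lists of its vertices. The total length of the lists involved is at most $W(\pi)$. □

Given $\pi$, we form the list of sites by inserting each edge $e_t$ directly after the node $t$.

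Let $t_X$ be the topmost node containing a nonempty clique $X$. For every other non-root node $t$, we have $X\subseteq\chi(t)$ if and only if $X\subseteq\chi(e_t)$. Hence $U_X$ consists of at most $c_\pi(X)+1$ intervals of the list. These intervals can be read from the runs for $X$, since $t_X$ is the deepest of the nodes $t_{\{v\}}$ with $v\in X$.

**Lemma 9.** *Given $\pi$ and its run lists, $\tilde O(m+C(\pi))$ word operations suffice to compute covers of all flowers of all distinct separators, with $O(C(\pi)\log n)$ segments in total. Within the same bound we can find, for each edge $e$ and each end $t$, the flower of $\chi(e)$ containing $t$.*

*Proof.* Identify equal separators by sorting. For each distinct separator $S$, start with the intervals of $U_S$.

For each two consecutive sites $x,x'$ of the list, find a site $z$ of minimum size on the path between them in $\hat{\mathcal T}$. This takes $O(\log n)$ steps if we store minima over all upward paths whose length is a power of two. Cut the intervals of the separator $\chi(z)$ between $x$ and $x'$. There are $O(n)$ cuts in total, so $O(C(\pi))$ pieces result.

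Suppose consecutive sites $x,x'\in U_S$ have not been cut apart for $S$. Their path lies in $U_S$, and $\chi(z)\ne S$. Every site on the path therefore has size greater than $|S|$, so $x$ and $x'$ lie in the same flower. Thus each piece either lies in one flower or is a single site $x$ with $\chi(x)=S$. Discard pieces of the second kind, and split each remaining piece into $O(\log n)$ segments.

Two sites properly containing $S$ lie in the same flower exactly if they are connected in $\hat{\mathcal T}$ through sites of size greater than $|S|$. We insert the sites into a union–find structure in order of decreasing size. Querying it just before size $|S|$ is reached groups the pieces for $S$ by flower, and does the same for the ends of the edges with separator $S$. □

The order also controls the degrees of the polynomials.

**Lemma 10.** *The sum of $d_I$ over all segments is $O(C(\pi)\log n)$.*

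*Proof.* The value $d_I$ is at most the sum of $|\chi(x)\mathbin\triangle\chi(x')|$ over consecutive sites $x,x'$ of $I$. Over the whole list, a vertex $v$ occurs in at most $2(c_\pi(\{v\})+1)$ of these symmetric differences. The segments on one level are disjoint, so each level contributes at most $4C(\pi)$. □

**Sizes of the Numbers.** The values $f(x)$ can be long even in sparse graphs. However, the main loop only uses quotients that are determined by the neighbourhood of a single vertex.

**Lemma 11.** *If $v\in\chi(x)\cap\chi(y)$ and $H=G[N[v]]$, then $f(x)/f(y)=f_H(x)/f_H(y)$. Both $f_H(x)$ and $f_H(y)$ are positive integers not exceeding $(\Delta+1)!$.*

*Proof.* Let a clique $X\ni v$ be closed in a MAO. Suppose that $w\to u$ with $u\in N[v]$ and $w\notin N[v]$. Then $u\notin X$, so $v\to u$, which contradicts morality. Thus $N[v]$ is closed, and Lemma 2(b) applies to both $\chi(x)$ and $\chi(y)$. The bound holds because $H$ has at most $(\Delta+1)!$ acyclic orientations. □

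**Lemma 12.** *Given $\pi$ and its run lists,* #MAO *can be solved deterministically with $\tilde O(C(\pi))$ arithmetic operations and $\tilde O(m+C(\pi))$ word operations, or with $\tilde O(C(\pi)\Delta)$ bit operations.*

*Proof.* We run BatchMAO with the covers from Lemma 9.

*Arithmetic operations.* To implement Ratio, keep a table of the quotients $f(x)/f(x')$, where $x'$ is the ancestor of $x$ at distance $2^j$ in $\hat{\mathcal T}$. An entry is computed only when it is first needed. For $j=0$ it is a value $\rho^{\pm1}$, and otherwise it is the product of two entries for $j-1$.

A path splits into $O(\log n)$ such jumps. Each call therefore costs $O(\log n)$ operations, and filling the table costs $O(n\log n)$ overall. A call only involves quotients between sites on its own path.

Each segment is processed at most once by GetPoly, at a cost of $\tilde O(1+d_I+|Q_I|)$. Here the products of linear factors in (4) are formed in a balanced binary tree. By Lemmas 9 and 10, these costs sum to $\tilde O(C(\pi))$. The same bound holds for Lines 5–7.

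For Line 8, take a walk $r=y_0,y_1,\dots,y_L$ through all of $\hat{\mathcal T}$ with $L=O(n)$. Put $w_i=f(y_i)/f(y_{i-1})$, which is a value $\rho^{\pm1}$. Put $\gamma_i=\sigma_{y_i}k_{y_i}!$ at the first visit of a site, and $\gamma_i=0$ at later visits. The sum in (2) equals
$$\gamma_0+w_1(\gamma_1+w_2(\gamma_2+\cdots+w_L\gamma_L)),\tag{5}$$
so Line 8 takes $O(n)$ operations.

*Bit operations.* Call a rational *short* if its numerator and denominator in lowest terms have $O(\Delta\log n)$ bits. We keep all rationals in the main loop in lowest terms.

The sites of a flower of a separator share a vertex $v$. Put $H=G[N[v]]$. By Lemma 11, all numbers used by Ratio are short.

For each segment $I$ inside this flower, $f_H(x_I)P_I$ has integer coefficients of absolute value at most $2n(\Delta+1)!(\Delta+2)^{\Delta+1}$. So the coefficients of $P_I$ and its values on $Q_I$ are short and have a short common denominator. The partial sums in Line 5 are short for the same reason, with common denominator $f_H(y)$.

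Before multiplying or evaluating polynomials, we clear denominators using their least common multiple. The inputs and outputs are then integers with $O(\Delta\log n)$ bits. We can therefore compute in $\mathbb Z/2^b\mathbb Z$ for a suitable $b=O(\Delta\log n)$ and recover the outputs exactly. Each operation of the main loop thus costs $\tilde O(\Delta)$ bit operations.

Finally, (5) is a composition of $O(n)$ affine maps with short coefficients. Represent them by $2\times2$ integer matrices, and multiply these in a balanced binary tree. Each level of this tree holds $\tilde O(n\Delta)$ bits, so the cost is $\tilde O(n\Delta)$. The product in (2) is handled in the same way. Since $m\le n\Delta\le C(\pi)\Delta$, the bound follows. □

**Finding an Order.** We sort incidence vectors after permuting their coordinates at random. This device is familiar from similarity search (Charikar 2002). Dreier and Kuske (2026) use related sampling to find orders with few runs. We include a proof of the guarantee needed here.

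**Lemma 13.** *Consider nonempty subsets of a set of $p\le n$ points, with positive integer weights of total $D\le n^{O(1)}$. Let $\mathrm{cost}(\pi)$ be the weighted sum of their numbers of runs in an order $\pi$, and let $\mathrm{opt}$ be its minimum. Suppose the sets are given by $L$ intervals of some order.*

*A randomised algorithm finds an order $\pi$, and the runs of all sets in it, with $\tilde O(p+D+L+\mathrm{cost}(\pi))$ word operations. The expectation of $\mathrm{cost}(\pi)$ is $O(\mathrm{opt}\cdot\log^2n)$.*

*Proof.* Assume $p\ge2$. Repeat each set according to its weight, and permute the $D$ copies uniformly at random. Each point now has an incidence vector in $\{0,1\}^D$. Let $\pi$ sort the points lexicographically by these vectors.

*Quality.* Let $\delta$ denote Hamming distance. Let $\mathrm{len}$ of an order be the sum of $\delta$ over its consecutive pairs. Every order satisfies $\mathrm{len}\le2\,\mathrm{cost}$ and $\mathrm{cost}\le \mathrm{len}/2+D$. As $D\le\mathrm{opt}$, it suffices to bound $\mathbb E[\mathrm{len}(\pi)]$.

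Let $B_j+1$ be the number of distinct prefixes of length $\min(j,D)$. Exactly $B_j$ consecutive pairs of $\pi$ differ within such a prefix, and at least $B_j$ pairs do so in any other order. A pair at distance $\delta$ differs there with probability at most $j\delta/D$. Applying this to an optimal order gives
$$\mathbb E[B_j]\le 2j\cdot\mathrm{opt}/D.$$

A pair at distance $\delta$ agrees in the first $j$ coordinates with probability at most $e^{-j\delta/D}$. By a union bound, the following holds with probability at least $1-1/(pD)$: for all $j\le D$, every pair that agrees in the first $j$ coordinates has distance at most $3D\ln(pD)/j$. The complementary event contributes at most $1$ to the expectation, because $\mathrm{len}(\pi)\le pD$.

Group the consecutive pairs of $\pi$ with distinct vectors by their first differing position. This position is $1$ or lies in $(j,2j]$ for a power of two $j<D$. Hence
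$$\mathbb E[\mathrm{len}(\pi)]\le 1+D\,\mathbb E[B_1]+\sum_j\frac{3D\ln(pD)}{j}\,\mathbb E[B_{2j}]=O(\mathrm{opt}\cdot\log^2n).$$

*Implementation.* Keep only the first copy of each set. This does not change the lexicographic order.

Sweep through the given order, storing the current incidence vector at the leaves of a balanced binary tree. Each interval endpoint changes one leaf. Make the change by copying its path to the root, so that all earlier vectors remain available. Use a dictionary keyed by pairs of children to ensure that equal subtrees are represented by the same object. The sweep costs $\tilde O(p+D+L)$ operations.

By descending only into unequal subtrees, we can compare two vectors in $O(\log n)$ steps and list their differences in $O(\log n)$ steps each. We sort the points, read the first vector, and list the differences between consecutive vectors. This gives all runs within the claimed bound. □

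**Lemma 14.** *A Las Vegas algorithm solves* #MAO *on every UCCG with an expected $\tilde O(C^*)$ arithmetic operations and $\tilde O(m+W^*)$ word operations, or an expected $\tilde O(C^*\Delta)$ bit operations.*

*Proof.* Compute any clique-tree. Apply Lemma 13 to the sets of nodes containing a vertex $v$, with weights $p_v$. Listing them node by node gives $L=D=O(m)$. We obtain an order $\pi_1$ with $\mathbb E[W(\pi_1)]=\tilde O(W^*)$, and we compute its run lists by Observation 8.

These lists describe all sets counted in $C$ by at most $W(\pi_1)$ intervals. Apply Lemma 13 again, to these sets with unit weights. This gives an order $\pi_2$ and its run lists, with $\mathbb E[C(\pi_2)]=\tilde O(C^*)$.

Now apply Lemma 12 to $\pi_2$. The bounds follow from $C^*\le W^*\le\Delta C^*$. The random choices affect only the running time. □

**Relating Runs and Vertex Leafage.** By Lemma 14, it suffices to show that a good order exists. We use the heavy paths of Sleator and Tarjan (1983).

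**Lemma 15.** *Suppose $G$ has a clique-tree in which the nodes containing any one vertex form a subtree with at most $\lambda$ leaves, where $\lambda\ge1$. From this tree one can compute, in linear time, an order $\pi$ with $c_\pi(X)=O(\lambda\log n)$ for all nonempty cliques $X$.*

*Proof.* Root the tree, and take a depth-first preorder that always visits a child with the most descendants first. Along a descending path, a step to any other child at least halves the number of descendants. Every descending path therefore has at most $1+\log_2p$ runs.

For any $v\in X$, the nodes containing $X$ form a subtree of the subtree for $v$. It has at most $\lambda$ leaves, so it is a union of at most $\lambda$ descending paths. □

This yields the main result.

**Theorem 16.** *There is a Las Vegas algorithm that, given only a UCCG $G$, computes $\#\mathrm{MAO}(G)$ with an expected $\tilde O(\lambda n)$ arithmetic operations and $\tilde O(\lambda m)$ word operations, where $\lambda$ is the vertex leafage of $G$. Its expected bit complexity is $\tilde O(\lambda n\Delta)$.*

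*The same bounds hold deterministically, for any $\lambda\ge1$, if a clique-tree is supplied in which the subtree of each vertex has at most $\lambda$ leaves.*

*Proof.* All clique-trees of $G$ have the maximal cliques as their nodes, so the order from Lemma 15 can be used with any of them. It satisfies $C(\pi)=O(\lambda n\log n)$. Since $\sum_vp_v=O(m)$, it also satisfies $W(\pi)=O(\lambda m\log n)$. Lemma 14 gives the first statement.

If the tree is supplied, compute this order directly, and use Observation 8 and Lemma 12. □

**Corollary 17.** *On UCCGs given with a clique-tree that has $n^{O(1)}$ subtrees, and on connected interval graphs,* #MAO *can be solved deterministically with $\tilde O(n)$ arithmetic operations and $\tilde O(m)$ word operations, or with $\tilde O(n\Delta)$ bit operations.*

*Proof.* A tree with $\ell\ge3$ leaves has at least $2^\ell$ subtrees, obtained by deleting sets of leaves. The given tree therefore has $O(\log n)$ leaves, and so does each of its subtrees. An interval graph has a clique-tree that is a path, and such a path can be found in linear time (Booth and Lueker 1976). In both cases Theorem 16 applies. □

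The same proof allows $2^{(\log n)^{O(1)}}$ subtrees.

## 5 On Graphs with Few Runs

Lemma 14 also applies when the vertex leafage is large. We show that excluding any one split graph makes $W^*$ truly subquadratic in $m$. We use two classical results, for a fixed integer $h\ge2$.

- If a set family shatters no set of size $h+1$, then it has $O(j^h)$ distinct intersections with any $j$-element set (Sauer 1972). A set is *shattered* if all its subsets occur as such intersections.
- Suppose any $j$ sets of a family divide the $p$ underlying points into $O(j^h)$ classes by membership. Then the points can be ordered so that each set has $O(p^{1-1/h})$ runs (Chazelle and Welzl 1989).

**Lemma 18.** *Let $H$ be a fixed split graph with $h\ge2$ vertices. Every UCCG without an induced copy of $H$ satisfies $W^*=O(mn^{1-1/h})$.*

*Proof.* Partition $V(H)$ into a clique $K$ and an independent set $\{y_1,\dots,y_b\}$. Suppose the maximal cliques of $G$ shatter a set $Z$ of $h+1$ vertices. Name its elements so that $Z=K\cup\{z_0,\dots,z_b\}$.

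Root the clique-tree at a node containing $Z$. For $1\le i\le b$, choose a node $t_i$ such that $\chi(t_i)\cap Z$ consists of $z_i$ and the neighbours of $y_i$ in $H$. None of these nodes is the root. Intersections with $Z$ can only shrink along descending paths, so no $t_i$ is an ancestor of another.

Choose $y_i'\in\chi(t_i)$ outside the clique at the parent of $t_i$. This vertex occurs only in $t_i$ and its descendants. Hence the $y_i'$ are distinct, pairwise non-adjacent and outside $Z$. The neighbours of $y_i'$ in $Z$ are exactly $\chi(t_i)\cap Z$. Thus $K\cup\{y_1',\dots,y_b'\}$ induces $H$, a contradiction.

It follows that any $j$ vertices divide the maximal cliques into $O(j^h)$ classes. So some order has $c_\pi(\{v\})=O(n^{1-1/h})$ for all $v$. Summing with the weights $p_v$ proves the lemma. □

## 6 Conditional Lower Bounds

To compare upper and lower bounds in one model, we consider a decision problem and charge only word operations. It requires no long output.

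> CheckMAO: Given a UCCG $G$ and an integer $0\le Y\le n!$, decide whether $\#\mathrm{MAO}(G)=Y$.

**Lemma 19.** CheckMAO *can be solved with bounded error in expected time $\tilde O(m+W^*)$, and hence in expected time $\tilde O(\lambda m)$.*

*Proof.* Run the arithmetic of Lemma 14 modulo a prime $q$, and compare the result with $Y\bmod q$. If a division by zero occurs, answer arbitrarily.

The algorithm divides only by products of values $\rho^{\pm1}$. Its answer is therefore correct unless $q$ divides a numerator or denominator of some $\rho(t,e)$, or divides a nonzero difference $\#\mathrm{MAO}(G)-Y$. By Lemma 11, there are $O(n^2\log n)$ such primes.

A uniformly random prime below a sufficiently large constant times $n^4$ avoids them with probability at least $9/10$. Each operation modulo this prime takes polylogarithmic time. □

In the *Orthogonal Vectors* (OV) problem we are given two lists $A,B$, each of $N$ subsets of $[d]=\{1,\dots,d\}$. The question is whether some $a\in A$ and $b\in B$ are disjoint.

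The OV conjecture states that for every $\varepsilon>0$ there is a constant $c$ such that no bounded-error algorithm solves the problem in time $O(N^{2-\varepsilon})$ for $d=\lceil c\log N\rceil$. It follows from the randomised Strong Exponential Time Hypothesis (Williams 2005). Encoding set families by split graphs is a standard technique in this setting (Borassi, Crescenzi, and Habib 2016).

**Theorem 20.** *Assume the OV conjecture, and fix $0<\varepsilon<\gamma\le1$. No bounded-error algorithm solves* CheckMAO, *or* #MAO,

*(a) in time $O(m^{2-\varepsilon})$ on connected split graphs, or*

*(b) in time $O(n^{\gamma-\varepsilon}m)$ on UCCGs of vertex leafage at most $n^\gamma$.*

*Proof.* Given lists $A,B$ of $g$ subsets of $[d]$ each, build a split graph $H(A,B)$ as follows. Its clique is
$$K=[d]\cup\{u_1,\dots,u_d\}\cup\{u_1',\dots,u_d'\}\cup\{z\}.$$
For each $a\in A$ and each $b\in B$, add a vertex whose neighbourhood is, respectively,
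$$S_a=a\cup\{u_1,\dots,u_{d-|a|}\},\qquad S'_b=([d]\setminus b)\cup\{u_1,\dots,u_d\}\cup\{u'_1,\dots,u'_{|b|}\}.$$
Then $|S_a|=d$ and $|S'_b|=2d$. Moreover, $S_a\subseteq S'_b$ exactly if $a\cap b=\emptyset$.

The graph has a clique-tree that is a star with centre $K$, and $f(K)=1$. By (1), $f$ takes the same value at each leaf and at its incident edge. Applying (1) to the flowers containing the centre gives
$$f(S'_b)=(d+1)!,\qquad f(S_a)=(2d+1)!+d\cdot d!\,(d+1)!\,\nu_a,$$
where $\nu_a$ is the number of entries of $B$ disjoint from $a$. Applying (1) to the empty clique now gives
$$\#\mathrm{MAO}(H(A,B))=Y_0+(d\cdot d!)^2(d+1)!\sum_{a\in A}\nu_a,$$
where
$$Y_0=(3d+1)!+g\,d\cdot d!\,(2d+1)!+2g\,d\cdot(2d)!\,(d+1)!.$$
So the count is at least $Y_0$, with equality exactly if there is no disjoint pair. Taking $g=N$ gives $m=\tilde O(N)$ and proves (a).

For (b), put $g=\lfloor N^{2\gamma/(1+\gamma)}/2\rfloor$. Divide each input list into groups of $g$ entries, repeating entries to fill the last group. Build the graphs $H_1,\dots,H_M$ for all $M=\lceil N/g\rceil^2$ pairs of groups. Join their copies $z_1,\dots,z_M$ of $z$ into a path, and call the resulting UCCG $G$.

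Connecting the centres of the stars through the cliques $\{z_i,z_{i+1}\}$ shows that $\lambda\le2g$. We have $n\ge N^{2/(1+\gamma)}$, so $\lambda\le n^\gamma$. Also $n,m=\tilde O(N^{2/(1+\gamma)})$.

A MAO of a UCCG has a unique source (He, Jia, and Yu 2015), and all bridges point away from it. If the source lies in $H_i$, then $H_i$ may carry any MAO. For $j\ne i$, morality forces $z_j$ to be the source of $H_j$. The edges from the clique of $H_j$ to its independent set are then directed outwards, leaving $(3d)!$ choices. Therefore
$$\#\mathrm{MAO}(G)=((3d)!)^{M-1}\sum_{i=1}^M\#\mathrm{MAO}(H_i).$$

This equals $Y=MY_0((3d)!)^{M-1}$ exactly if there is no disjoint pair. Both $G$ and $Y$ can be constructed in time $\tilde O(m)$. An algorithm as in (b) would thus solve OV in time $\tilde O(N^{2-2\varepsilon/(1+\gamma)})$ for every constant $c$. □

**Corollary 21.** *Assume the OV conjecture, and let $\mathcal G$ be a hereditary class of chordal graphs. On the connected members of $\mathcal G$,* CheckMAO *has a bounded-error algorithm with running time $O(m^{2-\varepsilon})$ for some $\varepsilon>0$ if and only if $\mathcal G$ omits a split graph.*

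*Proof.* If a split graph is omitted, use Lemmas 18 and 19 together with $n\le m+1$. Stop the algorithm after a large constant multiple of the bound on its expected time. If no split graph is omitted, Theorem 20(a) applies. □

## 7 Conclusion

On the instances for which Ganian, Hamm and Talvitie proved a polynomial bound, $\tilde O(n)$ arithmetic operations and $\tilde O(m)$ word operations suffice. The same holds in expectation for all UCCGs of bounded vertex leafage, without a suitable clique-tree being supplied. The analysis is asymptotic, and we have not evaluated BatchMAO experimentally.

Our upper and conditional lower bounds match, up to subpolynomial factors, only for checking a count. For computing all its bits, a gap remains between the upper bound $\tilde O(\lambda n\Delta)$ and the lower bound of roughly $\lambda m$ given by Theorem 20. In particular, we do not know whether $\tilde O(m)$ bit operations suffice for interval graphs with very uneven degrees.
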